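# The Price of Scarcity in Jointly-DP Resource Allocation: Near-Tight Minimax Bounds for Voluntary Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex allocation of $m$ resources, each with supply $n\gamma$, to $n$ agents under $(\varepsilon,\delta)$-joint differential privacy (JDP). An agent has utility at most $\bar u$ and consumes at most one unit of each resource. We assume $\varepsilon\le1$, $0<\delta\le(12n)^{-2}$ and $1/n\le\gamma\le1/4$, and write $L=\ln(1/\delta)$ and $K=\min\{m,1/\gamma\}$. When every request may be refused, we prove that always-feasible JDP algorithms have worst-case expected utility loss
$$\Omega\Big(\bar u\min\Big\{n,\ \frac{\sqrt{mKL}+KL}{\varepsilon}\Big\}\Big),$$
and we attain this bound within a factor $O(\sqrt{\ln(m/\gamma)})$. Up to logarithms, the previously known loss $\bar u\sqrt m/(\gamma\varepsilon)$ therefore improves to $\bar u\min\{n,\sqrt{m/\gamma}/\varepsilon,m/\varepsilon\}$, and no further. The algorithm adapts the noise on each resource to its current price.

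We also study Chen and Chua's criterion of utility loss plus total constraint violation. Its minimax value is $\Theta(m\sqrt{\bar uL}/\varepsilon)$ when $L\le\bar u\le m$, $\gamma\le\bar u/(4m)$ and $n\gamma\ge\sqrt{\bar uL}/\varepsilon$. Two examples show that our improvement cannot be obtained by retuning their Noisy Dual Mirror Descent, and that it fails if requests can be compulsory.

## 1 Introduction

A planner holds $m$ resources and receives requests from $n$ agents. The request $z_i=(u_i,\boldsymbol a_i,\mathcal X_i)$ of agent $i$ specifies a utility function, a consumption function and a set of acceptable allocations. With each resource measured in units of the largest individual consumption, the planner's problem is
$$\max_{\boldsymbol x_i\in\mathcal X_i}\ \sum_{i=1}^n u_i(\boldsymbol x_i)\qquad\text{s.t.}\qquad\sum_{i=1}^n\boldsymbol a_i(\boldsymbol x_i)\le n\gamma\mathbf 1. \tag{1}$$
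The smaller $\gamma$ is, the scarcer the resources. Joint differential privacy asks that the allocations of all other agents, taken together, reveal little about $z_i$.

Chen and Chua [CC24] observed that optimal shadow prices satisfy $\|\boldsymbol p^*\|_1\le\bar u/\gamma$, and ran noisy mirror descent in this $\ell_1$ geometry. In the units of (1), their Theorem 3.10 bounds the utility loss by $\widetilde O(\bar u\sqrt m/(\gamma\varepsilon))$. Huang and Zhu [HZ18] had obtained this order for linear packing.

Chen and Chua also prove a lower bound of $m/(4\varepsilon)$ for $\varepsilon\ge\max\{1,1/(n\gamma)\}$. Their instance has $\bar u=m$, so the bound equals $\bar u/(4\varepsilon)$. Their near-optimality statement treats $\bar u$, $\gamma$ and the Euclidean size of a request as constants. Once these quantities are tracked, the upper and lower bounds differ by about $\sqrt m/\gamma$. This leaves three questions.

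1. How does the least possible loss depend on scarcity?
2. What is the least possible sum of utility loss and constraint violation?
3. Can a better potential function close the gap, or must the noise itself change?

**Our contributions** All results are for the parameter range in the abstract. Our upper bounds are for *voluntary* requests, which may be allocated nothing.

First, we determine the minimax loss of always-feasible algorithms within a factor $O(\sqrt{\ln(m/\gamma)})$ (Theorems 3.6 and 4.4). This factor does not involve $\varepsilon$ or $\delta$. Up to logarithms, the loss grows like $\gamma^{-1/2}$ rather than $\gamma^{-1}$, and it stops growing at $\gamma=1/m$.

Second, we show that loss plus total violation can be made $O(m\sqrt{\bar uL}/\varepsilon)$ (Corollary 3.5). This is optimal up to a constant when $L\le\bar u\le m$, $\gamma\le\bar u/(4m)$ and $n\gamma\ge\sqrt{\bar uL}/\varepsilon$ (Theorem 4.5). Within this range, at the scale $\bar u=m$ of the hard instance in [CC24], the optimum is of order $m^{3/2}\sqrt L/\varepsilon$ rather than $m/\varepsilon$.

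Third, we give instances on which Noisy Dual Mirror Descent exceeds our bound on this sum by a factor $\Omega(\sqrt m)$, whatever its potential (Proposition 4.6). With compulsory requests, every JDP algorithm can be forced to pay this factor, provided $m$ and the supply are large enough (Proposition 4.7).

**Table 1:** Utility loss in the units of (1), with $\bar u=1$ and $K=\min\{m,1/\gamma\}$. All bounds are capped at $n$.

| | output of the algorithm | upper bound | lower bound |
|---|---|---|---|
| [HZ18], linear | feasible with high probability | $\widetilde O\big(\frac{\sqrt m}{\gamma\varepsilon}\big)$ | $\Omega\big(\frac{\sqrt{mL}}{\varepsilon}\big)$, for $\gamma=\Theta(1)$ |
| [CC24], convex, some compulsory requests allowed | may be infeasible | $\widetilde O\big(\frac{\sqrt{mL}}{\gamma\varepsilon}\big)$ | $\Omega\big(\frac1\varepsilon\big)$, for $\varepsilon\ge\max\{1,\frac1{n\gamma}\}$ |
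| This work, convex, voluntary requests | always feasible | $O\big(\frac{\sqrt{mKL}+KL}{\varepsilon}\sqrt{\ln\frac m\gamma}\big)$ | $\Omega\big(\frac{\sqrt{mKL}+KL}{\varepsilon}\big)$ |

**Related work** JDP is due to [KPRU14]. Coordinating agents through private prices was developed in [HHR+14, HHRW16, HZ18, HZ19, CC24], and recently for adversarial online arrivals in [YZMR26]. These algorithms use a common noise scale for all resources. The supply requirement $\widetilde\Theta(\sqrt m/(\alpha\varepsilon))$ for loss $\alpha n$ was shown to be necessary in [HZ18] on instances where $n$ is proportional to the supply. We show that larger populations need less.

Coordinate-dependent noise has been used in private learning [ADF+21]. Our contribution on the algorithmic side is to derive the noise from the prices, using the fact that an agent never spends more than her utility. The potential we use interpolates between the logarithmic barrier and the $1/2$-Tsallis entropy familiar from bandits [AB09, ZS21]. Our safety reserve uses the normal-mixture martingale of [Rob70].

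For the lower bounds, the device of reading column sums from low-value agents comes from [HZ18]. Lemma 4.2 is a version of the known fingerprinting bound [BUV14, DSS+15, SU16], reproved for our parameter range. Muñoz Medina et al. [MSVV21] use shifted Laplace noise to secure feasibility, and show under standard DP that feasibility costs a factor of order $\ln(1/\delta)$. Under JDP the planner can restore feasibility by quietly refusing an agent whose request has changed. Lemma 4.3 therefore needs a different argument, in the spirit of packing arguments [HT10].

## 2 Preliminaries

**Definition 2.1** (DP and JDP [KPRU14])**.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for all events $E$ and all datasets differing in the request of a single agent $i$. An allocation mechanism is $(\varepsilon,\delta)$-JDP if this holds for all events determined by the allocations of the agents other than $i$.

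We use the following standard facts.

- **Billboard Lemma** [HHR+14]. If each allocation is a function of the agent's own request and of a common $(\varepsilon,\delta)$-DP signal, the mechanism is $(\varepsilon,\delta)$-JDP.
- **Rényi accounting** [Mir17]. Bounds on the Rényi divergence of order $\alpha>1$ add under adaptive composition. A total bound of $\eta$ implies $(\eta+\frac{\ln(1/\delta')}{\alpha-1},\delta')$-DP.
- **Group privacy.** Suppose $\mathcal D$ and $\mathcal D'$ differ on $g$ agents, and, in the JDP case, $E$ involves only the other agents. Iterating Definition 2.1 gives
$$\Pr[\mathcal M(\mathcal D)\in E]\le e^{g\varepsilon}\big(\Pr[\mathcal M(\mathcal D')\in E]+g\delta\big). \tag{2}$$

**Assumption 2.2** (Voluntary convex requests)**.** Each $\mathcal X_i$ is compact and convex, and contains $\mathbf 0$. The function $u_i:\mathcal X_i\to[0,\bar u]$ is continuous and concave. The function $\boldsymbol a_i:\mathcal X_i\to[0,1]^m$ is continuous and convex in each component. Both vanish at $\mathbf 0$.

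**Assumption 2.3** (Parameters)**.** $0<\varepsilon\le1$, $0<\delta\le(12n)^{-2}$ and $1/n\le\gamma\le1/4$.

Both assumptions hold throughout, except that Proposition 4.7 drops the condition $\mathbf 0\in\mathcal X_i$. The general consumption bound $\boldsymbol b$ of [CC24] reduces to $\mathbf 1$ by measuring resource $j$, and its violation, in units of $b_j$. All implicit constants are universal.

Let $S=n\gamma$, $\mathsf F(\boldsymbol x)=\sum_iu_i(\boldsymbol x_i)$, $\boldsymbol a(\boldsymbol x)=\sum_i\boldsymbol a_i(\boldsymbol x_i)$ and $\boldsymbol v(\boldsymbol x)=(\boldsymbol a(\boldsymbol x)-S\mathbf 1)^+$. Write $\mathsf{OPT}(S')$ for the value of (1) with supply $S'$.

The *utility loss* of $\boldsymbol x$ is $\mathsf{OPT}(S)-\mathsf F(\boldsymbol x)$. Its *welfare loss* is the utility loss plus $\|\boldsymbol v(\boldsymbol x)\|_1$. The latter is the criterion of [CC24], in which any shortfall is bought at unit price. An algorithm is *always feasible* if $\boldsymbol v=\mathbf 0$ almost surely on every dataset.

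## 3 The algorithm and analysis

We normalize $\bar u=1$ in this section, and restore it in Corollary 3.5 and Theorem 3.6.

An agent who can walk away spends at most $1$ at any prices $\boldsymbol p$. Her consumption therefore satisfies $\sum_jp_ja_{ij}^2\le1$, so noise of order $1/\sqrt{p_j}$ on resource $j$ is enough to hide her. Heuristically, this noise costs $p_j\cdot p_j^{-1/2}$ in utility. On the ball $\|\boldsymbol p\|_1\le1/\gamma$ the total is $\sum_j\sqrt{p_j}\le\sqrt{m/\gamma}$.

To realize this idea, the algorithm tracks a noisy slack $y_j$ for each resource. As the slack shrinks, the price rises and the noise falls. The parameters are a target supply $S_0\ge0$, a buffer $R>0$ and a confidence level $\Lambda\ge1$. Put
$$s=\frac{12\sqrt L}{\varepsilon},\qquad y_0=\min\Big\{R,\ s,\ \frac{sR}{2n}\Big\},\qquad\hat y=\max\{y,y_0\}.$$
Define the price, the noise scale and, for $V\ge R^2$, the reserve by
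$$\pi(y)=\frac{s^2}{\hat y(\hat y+s)},\qquad\sigma(y)=\min\{\hat y,\ s\sqrt m\},\qquad r(V)=\sqrt{V\big(2\Lambda+3\ln(V/R^2)\big)}.$$

**Algorithm 1** (Dual descent with price-scaled noise)

1. Set $y_j^{(1)}=R$ and $V_j^{(0)}=R^2$ for all $j\in[m]$.
2. For $t=1,\dots,T$:
   - Post the prices $p_j^{(t)}=\pi(y_j^{(t)})$. Set $\sigma_j^{(t)}=\sigma(y_j^{(t)})$ and $V_j^{(t)}=V_j^{(t-1)}+(\sigma_j^{(t)})^2/T$.
   - For each $i$, let $\boldsymbol x_i^{(t)}$ maximize $u_i-\langle\boldsymbol p^{(t)},\boldsymbol a_i\rangle$ over $\mathcal X_i$, breaking ties using only $z_i$ and $\boldsymbol p^{(t)}$.
   - With independent $Z_j^{(t)}\sim\mathcal N(0,1)$, update
$$y_j^{(t+1)}=y_j^{(t)}+\frac{S_0+R-\boldsymbol a(\boldsymbol x^{(t)})_j}{T}+\frac{\sigma_j^{(t)}Z_j^{(t)}}{\sqrt T}-\big(r(V_j^{(t)})-r(V_j^{(t-1)})\big). \tag{3}$$
3. Give agent $i$ the allocation $\bar{\boldsymbol x}_i=\frac1T\sum_t\boldsymbol x_i^{(t)}$.

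This is a lazy form of mirror descent. Its potential behaves like $-2s\sqrt p$ at small prices and like $-s\ln p$ at large ones. The last term of (3) sets supply aside at the moment noise is injected, so large reserves are taken only while a resource is cheap.

We take $T\ge T_0$, where $T_0$ is a polynomial in $n,m,s,S_0,R,1/R$ specified in Appendix A.3.

**Lemma 3.1** (Spending controls sensitivity)**.** *In every round and for every agent, the consumption $\boldsymbol c=\boldsymbol a_i(\boldsymbol x_i^{(t)})$ satisfies $\langle\boldsymbol p^{(t)},\boldsymbol c\rangle\le1$ and $\sum_j(c_j/\sigma_j^{(t)})^2\le4/s^2$.*

**Theorem 3.2** (JDP guarantee)**.** *The sequence $(\boldsymbol y^{(t)})_t$ is $(\varepsilon/2,\delta/2)$-DP. Hence Algorithm 1 is $(\varepsilon/2,\delta/2)$-JDP.*

### 3.1 Performance upper bounds

**Theorem 3.3** (Utility guarantee)**.** *With $\ell=1+\ln(1+ms^2/R^2)$,*
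$$\mathsf{OPT}(S_0)-\mathbb E\,\mathsf F(\bar{\boldsymbol x})\le m\cdot\min\Big\{\frac{5\sqrt\Lambda\,s^2}{R},\ 8s\sqrt{\ell(\Lambda+\ell)}\Big\}.$$

**Theorem 3.4** (Feasibility guarantee)**.** *For each $j$ there is a random variable $\omega_j\ge0$ such that*
$$\boldsymbol a(\bar{\boldsymbol x})_j\le S_0+5R\sqrt\Lambda+\omega_j,\qquad\Pr[\omega_j>0]\le e^{-\Lambda},\qquad\mathbb E\,\omega_j\le2Re^{-\Lambda}.$$

The buffer $R$ thus trades utility against violation. Dividing all utilities by $\bar u$ and taking $S_0=S$, $\Lambda=1$ and $R=s\sqrt{\bar u}$ gives the following.

**Corollary 3.5** (Welfare loss)**.** *For every $\bar u>0$, Algorithm 1 achieves expected utility loss at most $5ms\sqrt{\bar u}$ and expected total violation at most $6ms\sqrt{\bar u}$. Its expected welfare loss is $O(m\sqrt{\bar uL}/\varepsilon)$.*

### 3.2 Exact feasibility

**Theorem 3.6** (Always-feasible algorithms)**.** *Each of the following bounds on expected utility loss is achieved by an always-feasible $(\varepsilon,\delta)$-JDP algorithm:*

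*(a)* $O\Big(\dfrac{\bar u}{\varepsilon}\Big(\sqrt{\dfrac{mL\ln(em)}{\gamma}}+\dfrac L\gamma\Big)\Big)$;

*(b)* $O\Big(\dfrac{\bar u\,mL\sqrt{\ln(1/\gamma)}}{\varepsilon}\Big)$, *if* $\gamma\le1/m$.

By part (a), expected loss $\alpha n\bar u$ is achievable once the supply is at least a constant times
$$\frac{L}{\alpha\varepsilon}+\frac{mL\ln(em)}{n\alpha^2\varepsilon^2}.$$
The term involving $m$ decreases as the population grows.

## 4 The lower bound

Scarce supply leaves enough agents to populate many separate markets. Fix positive integers $J,k,B$ with
$$Jk\le m,\qquad2JB\le n,\qquad B\ge S,$$
and put $\rho=S/B\le1$. We form $J$ disjoint *blocks*, each with $k$ resources and $2B$ agents of two kinds.

- There are $B$ **claimants**. Claimant $i$ has a private claim $\boldsymbol c_i\in\{0,1\}^k$. An allocation $x_i\in[0,1]$ gives her utility $x_i$ and consumes $\rho x_i\boldsymbol c_i$.
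- There are $B$ **fillers**. An allocation $\boldsymbol x\in[0,1]^k$ gives a filler utility $\|\boldsymbol x\|_1/(2k)$ and consumes $\rho\boldsymbol x$.

All remaining agents have $\mathcal X_i=\{\mathbf 0\}$. These instances are linear and have binding constraints. The price $1/(2k\rho)$ on every block resource is a nonzero dual optimum.

Within a block, define
$$\boldsymbol q=\sum_{\text{claimants}}\boldsymbol c_i,\qquad\hat{\boldsymbol q}=B\mathbf 1-\sum_{\text{fillers}}\boldsymbol x_i,\qquad d=\sum_{\text{claimants}}(1-x_i).$$
The vector $\hat{\boldsymbol q}$ depends only on the fillers' allocations. Under a JDP algorithm it is therefore $(\varepsilon,\delta)$-DP as a function of the claims. Let $\mathrm{Loss}$ and $\boldsymbol v$ denote the block's utility loss and violation vector.

**Lemma 4.1** (Decoding)**.** *Every allocation satisfies*
$$\frac{\|\hat{\boldsymbol q}-\boldsymbol q\|_1}{2k}\le\mathrm{Loss}+\frac{\|\boldsymbol v\|_1}{k\rho}.$$
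*Every feasible allocation also satisfies $d\le2\,\mathrm{Loss}$.*

**Lemma 4.2** (Fingerprinting, after [BUV14, DSS+15, SU16])**.** *For all $k\ge1$ and $1\le B\le n/2$ there is a distribution of claims under which every $(\varepsilon,\delta)$-DP estimator satisfies*
$$\tfrac1k\,\mathbb E\|\hat{\boldsymbol q}-\boldsymbol q\|_1=\Omega\big(\min\{B,\ \sqrt{k\min\{k,L\}}/\varepsilon\}\big).$$

**Lemma 4.3** (The cost of never overselling)**.** *There is a distribution of a block's claims under which every always-feasible $(\varepsilon,\delta)$-JDP algorithm has $\mathbb E\,\mathrm{Loss}=\Omega(\min\{B,L/\varepsilon\})$, for any fixed claims in the other blocks.*

**Theorem 4.4** (Minimax lower bound)**.** *Every always-feasible $(\varepsilon,\delta)$-JDP algorithm has, on some linear instance with voluntary requests, expected utility loss*
$$\Omega\Big(\bar u\min\Big\{n,\ \frac{\sqrt{mKL}+KL}{\varepsilon}\Big\}\Big),\qquad K=\min\{m,1/\gamma\}.$$

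This bound is attained within a factor $O(\sqrt{\ln(m/\gamma)})$. Use Theorem 3.6(a) if $\gamma\ge1/m$, Theorem 3.6(b) if $\gamma<1/m$, and the zero allocation if the minimum equals $n$.

**Theorem 4.5** (Lower bound allowing violations)**.** *Let $1\le\bar u\le m$ and $\gamma\le\bar u/(4m)$. Every $(\varepsilon,\delta)$-JDP algorithm has, on some linear instance with voluntary requests, expected welfare loss*
$$\Omega\big(m\min\{n\gamma,\ \sqrt{\bar u\min\{\bar u,L\}}/\varepsilon\}\big).$$
*If also $\bar u\ge L$ and $n\gamma\ge\sqrt{\bar uL}/\varepsilon$, the minimax welfare loss is $\Theta(m\sqrt{\bar uL}/\varepsilon)$.*

For $\bar u=1$, Corollary 3.5 gives welfare loss $O(m\sqrt L/\varepsilon)$. The next two examples show that this requires both a change of noise and voluntary requests.

**Proposition 4.6** (Retuning is not enough)**.** *Let $\bar u=1$, $\gamma\le1/(4m)$ and $n\gamma\ge\sqrt{mL}/\varepsilon$. Run Algorithm 1 of [CC24] with the noise variance $Tm(2L/\varepsilon^2+1/\varepsilon)$ of their Theorem 3.2. For every data-independent choice of potential, initial point, step sizes and $T$, its worst-case expected welfare loss on voluntary requests is $\Omega(m^{3/2}\sqrt L/\varepsilon)$.*

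**Proposition 4.7** (Compulsory requests)**.** *Let $m\ge2$ and $\bar u>0$. As in [CC24, Assumption 2.5], allow $\mathbf 0\notin\mathcal X_i$ for agents whose surplus at a nonzero optimal price vector is nonnegative. Then every $(\varepsilon,\delta)$-JDP algorithm has, on some feasible linear instance, utility loss zero and expected total violation*
$$\Omega\big(m\min\{n\gamma,\ \sqrt{m\min\{m,L\}}/\varepsilon\}\big).$$

## 5 Discussion and conclusion

**Limitations.** A factor $O(\sqrt{\ln(m/\gamma)})$ remains between our bounds for always-feasible algorithms. The welfare loss is determined up to a constant only in the range stated in Theorem 4.5. We do not treat $\varepsilon>1$ or $\delta=0$. The number of rounds is polynomial, but we have neither optimized it nor run experiments.

The $\ell_1$ bound on prices in [CC24] limits what the whole supply is worth. Voluntary participation also limits what any one agent buys, and so makes expensive resources easier to protect. Using both limits gives the optimal dependence on $m$ and $\gamma$, up to the factor above. The hard instance is a union of about $\min\{m,1/\gamma\}$ independent markets.

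## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

The allocation $\mathbf 0$ has surplus zero, so $\langle\boldsymbol p,\boldsymbol c\rangle\le u_i(\boldsymbol x_i^{(t)})\le1$.

Put $\zeta=s/\hat y_j$, so that $p_j=\zeta^2/(1+\zeta)$. Then $\zeta^2=p_j+p_j\zeta\le p_j+p_j^2/2+\zeta^2/2$, which gives $\zeta^2\le2p_j+p_j^2$. Hence
$$s^2/\sigma_j^2=\max\{\zeta^2,1/m\}\le2p_j+p_j^2+1/m.$$
Since $0\le c_j\le1$,
$$s^2\sum_j\frac{c_j^2}{\sigma_j^2}\le2\langle\boldsymbol p,\boldsymbol c\rangle+\langle\boldsymbol p,\boldsymbol c\rangle^2+1\le4.\qquad\square$$

### A.2 Proof of Theorem 3.2

The history $\boldsymbol y^{(1)},\dots,\boldsymbol y^{(t)}$ determines $\boldsymbol p^{(t)}$, $\boldsymbol\sigma^{(t)}$ and the reserve term in (3). Given this history, $\boldsymbol y^{(t+1)}$ is Gaussian with covariance $\mathrm{diag}(\sigma_j^2)/T$.

On neighboring datasets, the means differ by $(\boldsymbol c-\boldsymbol c')/T$, where $\boldsymbol c$ and $\boldsymbol c'$ are the two consumptions of the changed agent. Because $(c_j-c_j')^2\le c_j^2+c_j'^2$, Lemma 3.1 bounds the Rényi divergence of order $\alpha$ by
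$$\frac{\alpha}{2T}\sum_j\frac{(c_j-c_j')^2}{\sigma_j^2}\le\frac{4\alpha}{Ts^2}.$$

Take $\alpha=1+8L/\varepsilon\le9L/\varepsilon$. The total over $T$ rounds is $4\alpha/s^2\le\varepsilon/4$, and $\ln(2/\delta)/(\alpha-1)\le\varepsilon/4$. So the sequence is $(\varepsilon/2,\delta/2)$-DP, and the Billboard Lemma gives JDP. $\square$

### A.3 Proof of Theorem 3.3

As in [CC24], weak duality and concavity give
$$\mathsf{OPT}(S_0)-\mathsf F(\bar{\boldsymbol x})\le\sum_{j=1}^m\frac1T\sum_{t=1}^Tp_j^{(t)}\big(S_0-\boldsymbol a(\boldsymbol x^{(t)})_j\big). \tag{4}$$
Fix $j$ and drop it from the notation. Write $a^{(t)}=\boldsymbol a(\boldsymbol x^{(t)})_j$ and $d^{(t)}=r(V^{(t)})-r(V^{(t-1)})$.

**Step 1: The cost of the reserve.** The function $r$ is concave, being the geometric mean of two positive concave functions. With $A=2\Lambda+3\ln(V/R^2)\ge2$,
$$r'(V)=\frac{A+3}{2\sqrt{VA}}\le\frac54\sqrt{\frac AV}.$$
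In particular $r'\le r'(R^2)\le2\sqrt\Lambda/R$. Since $\pi\sigma^2\le s^2$,
$$\sum_tp^{(t)}d^{(t)}\le2\sqrt\Lambda\,s^2/R. \tag{5}$$

For a second bound, note that $V^{(t)}\le R^2+ms^2$, so $\ln(V^{(t)}/R^2)\le\ell$. Integrating the bound on $r'$ gives
$$d^{(t)}\le5\sqrt{\Lambda+\ell}\,\Big(\sqrt{V^{(t)}}-\sqrt{V^{(t-1)}}\Big)\le5\sqrt{\Lambda+\ell}\,\frac{(\sigma^{(t)})^2}{T\sqrt{V^{(t)}}}.$$
Now use $\pi\sigma\le s$, the Cauchy–Schwarz inequality and $1-1/x\le\ln x$:
$$\sum_tp^{(t)}d^{(t)}\le5s\sqrt{\Lambda+\ell}\,\Big(\sum_t\frac{V^{(t)}-V^{(t-1)}}{V^{(t)}}\Big)^{1/2}\le5s\sqrt{\ell(\Lambda+\ell)}. \tag{6}$$

**Step 2: A potential for the slack.** Let $h(y)=\int_y^\infty\pi\ge0$. Since $R\ge y_0$, we have $h(R)=s\ln(1+s/R)$. Therefore
$$\frac{s^2}{R+s}\le h(R)\le\min\Big\{\frac{s^2}{R},\ s\ell\Big\}. \tag{7}$$

The derivative $h'=-\pi$ is Lipschitz, and $h''(y)\le2\pi(y)/\hat y$ for $y\ne y_0$. This upper bound is itself $(6s/y_0^3)$-Lipschitz on $\mathbb R$. Taylor's formula with integral remainder yields, for all real $y$ and $\Delta$,
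$$h(y+\Delta)\le h(y)-\pi(y)\Delta+\frac{\pi(y)}{\hat y}\Delta^2+\frac{s}{y_0^3}|\Delta|^3. \tag{8}$$
The contribution of the noise to the quadratic term is controlled by
$$\frac{\pi(y)\sigma(y)^2}{\hat y}\le\pi(y)\hat y=\frac{s^2}{\hat y+s}\le\pi(y)R+h(R). \tag{9}$$
For the last inequality, the first term on the right suffices when $\hat y\le R$. The second suffices otherwise, by (7).

**Step 3: Summing over rounds.** The increment in (3) is $\Delta=\mu/T+\sigma^{(t)}Z^{(t)}/\sqrt T$, where $\mu=S_0+R-a^{(t)}-Td^{(t)}$ is determined by the history. We have
$$|\mu|\le G:=n+S_0+R+5s\sqrt{m(\Lambda+\ell)}\cdot\frac{s\sqrt m}{R}.$$
Conditionally on the history,
$$\mathbb E\Delta^2\le\frac{(\sigma^{(t)})^2}{T}+\frac{G^2}{T^2},\qquad\mathbb E|\Delta|^3\le\frac{8(G+s\sqrt m)^3}{T^{3/2}}.$$
Choose $T_0\ge n/R$ such that
$$\frac{sG^2}{y_0^2\,T_0}+\frac{8s(G+s\sqrt m)^3}{y_0^3\sqrt{T_0}}\le\frac{s^2}{R+s}.$$
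This $T_0$ is polynomial in the quantities listed in Section 3 and also in $\Lambda$. In every application below, $\Lambda=O(L+\ln m)$.

Take expectations in (8), apply (9) and $\pi/\hat y\le s/y_0^2$, and sum over $t$. The term $p^{(t)}R$ from (9) cancels the extra $R$ in $\mu$. We obtain
$$0\le\mathbb E\,h(y^{(T+1)})\le3h(R)-\mathbb E\,\frac1T\sum_tp^{(t)}(S_0-a^{(t)})+\mathbb E\sum_tp^{(t)}d^{(t)}.$$
Combining this with (4)–(7) proves both bounds. $\square$

### A.4 Proof of Theorem 3.4

Fix $j$ and keep the notation of A.3. Let
$$M^{(t)}=\sum_{t'\le t}\frac{\sigma^{(t')}Z^{(t')}}{\sqrt T},\qquad\omega=\max_{0\le t\le T}\big(M^{(t)}-r(V^{(t)})\big)^+.$$

**Step 1: A pathwise bound.** If $y^{(t)}<0$, then $p^{(t)}=\pi(y_0)\ge s/(2y_0)\ge n/R$. Each agent spends at most $1$, so $a^{(t)}\le R$ in such a round.

Let $\tau\le T$ be the last round with $y^{(\tau)}\ge0$. It exists because $y^{(1)}=R$. Summing (3) over $t<\tau$ gives
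$$\frac1T\sum_{t=1}^T(a^{(t)}-S_0-R)\le\frac nT+R-y^{(\tau)}+M^{(\tau-1)}-r(V^{(\tau-1)})+r(R^2)\le2R+R\sqrt{2\Lambda}+\omega.$$
Convexity of consumption and $3+\sqrt{2\Lambda}\le5\sqrt\Lambda$ give the first claim.

**Step 2: The tail of $\omega$.** For each real $\theta$, the process $\exp(\theta M^{(t)}-\theta^2(V^{(t)}-R^2)/2)$ is a martingale with mean one. Averaging over $\theta\sim\mathcal N(0,R^{-2})$ shows that
$$N^{(t)}=\frac{R}{\sqrt{V^{(t)}}}\exp\Big(\frac{(M^{(t)})^2}{2V^{(t)}}\Big)$$
is one as well. By the maximal inequality for nonnegative martingales, $\Gamma=\max_t\ln N^{(t)}$ satisfies $\Pr[\Gamma>x]\le e^{-x}$ for $x\ge0$.

Put $w=\ln(V^{(t)}/R^2)\ge0$. Then $(M^{(t)})^2\le V^{(t)}(2\Gamma+w)$, and so
$$M^{(t)}-r(V^{(t)})\le Re^{w/2}\sqrt{2(\Gamma-\Lambda-w)^+}.$$
Since $2x\le e^x$, it follows that $\omega\le Re^{(\Gamma-\Lambda)/2}\,\mathbb 1\{\Gamma>\Lambda\}$. Hence $\Pr[\omega>0]\le e^{-\Lambda}$. The bound on $\omega$ is nondecreasing in $\Gamma$, so
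$$\mathbb E\,\omega\le R\int_\Lambda^\infty e^{(x-\Lambda)/2}e^{-x}\,dx=2Re^{-\Lambda}.\qquad\square$$

### A.5 Proof of Theorem 3.6

Normalize $\bar u=1$. We use two observations.

*Scaling.* For $\kappa\in[0,1]$, Assumption 2.2 gives $\kappa\boldsymbol x_i\in\mathcal X_i$, $\mathsf F(\kappa\boldsymbol x)\ge\kappa\mathsf F(\boldsymbol x)$ and $\boldsymbol a(\kappa\boldsymbol x)\le\kappa\boldsymbol a(\boldsymbol x)$.

*Rare changes.* Suppose that, on every dataset, an algorithm agrees with an $(\varepsilon,\delta/2)$-JDP algorithm except with probability at most $\delta/8$. Then it is $(\varepsilon,\delta)$-JDP, because $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$.

**(a)** Run Algorithm 1 with $S_0=S$, $R=s\sqrt{\gamma m}$ and $\Lambda=\ln(em)$. Let $\nu=\|\boldsymbol v(\bar{\boldsymbol x})\|_\infty$, and draw $\xi=4L/\varepsilon+\mathrm{Lap}(2/\varepsilon)$. Output $\kappa\bar{\boldsymbol x}$ with
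$$\kappa=\frac{S}{S+\nu+\xi^+}.$$
This allocation is always feasible.

Given the sequence $(\boldsymbol y^{(t)})_t$, changing one request changes $\nu$ by at most $1$. Publishing that sequence together with $\nu+\xi$ is therefore $(\varepsilon,\delta/2)$-DP. By the Billboard Lemma, the variant that uses $(\nu+\xi)^+$ in place of $\nu+\xi^+$ is $(\varepsilon,\delta/2)$-JDP. The two algorithms differ only if $\xi<0$, which has probability $\delta^2/2\le\delta/8$.

Theorem 3.4 gives $\mathbb E\nu\le5R\sqrt\Lambda+2mRe^{-\Lambda}\le6R\sqrt\Lambda$. Also $\mathbb E\xi^+\le5L/\varepsilon$. Scaling loses at most $n(1-\kappa)\le(\nu+\xi^+)/\gamma$. With Theorem 3.3, the expected loss is at most
$$\frac{5m\sqrt\Lambda\,s^2}{R}+\frac{6R\sqrt\Lambda}{\gamma}+\frac{5L}{\gamma\varepsilon}=11s\sqrt{\frac{m\Lambda}{\gamma}}+\frac{5L}{\gamma\varepsilon}.$$

**(b)** Take $R=s\gamma m$, $\Lambda=\ln(8m/\delta)$ and $S_0=S-5R\sqrt\Lambda$. If $S_0<0$, output $\mathbf 0$, which loses at most $n<5sm\sqrt\Lambda$.

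Otherwise run Algorithm 1, and replace its output by $\mathbf 0$ if it is infeasible. By Theorem 3.4 this happens with probability at most $\delta/8$, so the algorithm is $(\varepsilon,\delta)$-JDP. Scaling an optimal solution shows that
$$\mathsf{OPT}(S)-\mathsf{OPT}(S_0)\le n(1-S_0/S)=5sm\sqrt\Lambda.$$
In both cases the expected loss is at most
$$5sm\sqrt\Lambda+8sm\sqrt{\ell(\Lambda+\ell)}+n\delta.$$
Here $\ell=1+\ln(1+1/(\gamma^2m))=O(\ln(1/\gamma))$. Since $m\le1/\gamma\le n\le\delta^{-1/2}$, we also have $\Lambda+\ell=O(L)$. This gives the stated bound. $\square$

## B Proofs for Section 4

By Assumption 2.3 and $B\le n/2$, we have $B\sqrt\delta\le1/24$ and $L\ge2$ throughout.

### B.1 Proof of Lemma 4.1

Serving all claimants fully and giving each filler $\mathbf 1-\boldsymbol q/B$ is feasible. Its utility is $W=B+\frac1{2k}\sum_j(B-q_j)$. An arbitrary allocation falls short of $W$ by
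$$Y=d+\frac1{2k}\sum_j(\hat q_j-q_j).$$

The violation of resource $j$ is $v_j=\rho(\sum_ix_ic_{ij}-\hat q_j)^+$, and $\sum_ix_ic_{ij}\ge q_j-d$. Hence $(q_j-\hat q_j)^+\le d+v_j/\rho$. Using $|x|=x+2(-x)^+$, we get
$$\frac{\|\hat{\boldsymbol q}-\boldsymbol q\|_1}{2k}\le\frac1{2k}\sum_j(\hat q_j-q_j)+d+\frac{\|\boldsymbol v\|_1}{k\rho}=Y+\frac{\|\boldsymbol v\|_1}{k\rho}.$$

For a feasible allocation, $\hat q_j-q_j\ge-d$, so $Y\ge d/2\ge0$. Thus $W$ is the optimum of the block and $Y=\mathrm{Loss}$. Both claims follow. $\square$

### B.2 Proof of Lemma 4.2

**Case $k<1296$.** Let $g=\min\{B,\lfloor1/\varepsilon\rfloor\}$. With equal probability, set all claims to $\mathbf 0$, or set the first $g$ to $\mathbf 1$ and the rest to $\mathbf 0$.

If the event $\{\hat q_j\ge g/2\}$ has probability at most $1/10$ in the first case, then by (2) it has probability at most $e(1/10+1/24)<1/2$ in the second. Either way $\mathbb E|\hat q_j-q_j|\ge g/40$. This suffices because $k$ is bounded.

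**Case $k\ge1296$.** Put
$$\lambda=\min\Big\{\frac L2,\frac k{1296}\Big\},\qquad g=\min\Big\{B,\Big\lfloor\frac\lambda\varepsilon\Big\rfloor\Big\},\qquad N=\min\Big\{\Big\lfloor\frac{\sqrt{k/\lambda}}{36}\Big\rfloor,\Big\lfloor\frac Bg\Big\rfloor\Big\}.$$
All three are at least $1$, and $gN\ge\min\{B/2,\sqrt{k\lambda}/(144\varepsilon)\}$.

Draw $\boldsymbol\mu$ uniformly from $[0,1]^k$. Given $\boldsymbol\mu$, draw independent $X_{ij}\sim\mathrm{Bernoulli}(\mu_j)$ for $i\le N$ and $j\le k$. Use each row $X_i$ as the claim of $g$ claimants, and set the other claims to $\mathbf 0$.

Let $\bar X=\boldsymbol q/(gN)$, and let $\boldsymbol f$ be $\hat{\boldsymbol q}/(gN)$ clipped to $[0,1]^k$. It suffices to show that $\beta:=\frac1k\mathbb E\|\boldsymbol f-\bar X\|_1\ge1/12$. We do so by bounding the scores $Y_i=\langle\boldsymbol f,X_i-\boldsymbol\mu\rangle$ from both sides.

*Accuracy makes the scores large.* The function $\phi(x)=\mathbb E[f_j\mid\mu_j=x]$ is a polynomial. Differentiating the Bernoulli likelihood gives
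$$x(1-x)\phi'(x)=\mathbb E\Big[f_j\sum_i(X_{ij}-x)\ \Big|\ \mu_j=x\Big].$$
Integration by parts, together with $\mathbb E[(2\mu_j-1)\bar X_j]=1/6$, yields
$$\mathbb E\Big[f_j\sum_i(X_{ij}-\mu_j)\Big]=\mathbb E[(2\mu_j-1)f_j]\ge\frac16-\mathbb E|f_j-\bar X_j|.$$
Therefore $\sum_i\mathbb EY_i\ge k(1/6-\beta)$.

*Privacy keeps the scores small.* Let $\boldsymbol f'$ be computed after replacing the $g$ copies of $X_i$ by $\mathbf 0$. Given $\boldsymbol\mu$, it is independent of $X_i$. Hoeffding's inequality gives $\Pr[\langle\boldsymbol f',X_i-\boldsymbol\mu\rangle>t]\le e^{-2t^2/k}$.

Applying (2) conditionally on $(\boldsymbol\mu,X)$, we obtain $\Pr[Y_i>t]\le e^\lambda(e^{-2t^2/k}+g\delta)$. Since $Y_i\le k$,
$$\mathbb EY_i\le\int_0^\infty\min\{1,e^{\lambda-2t^2/k}\}\,dt+kge^\lambda\delta\le\sqrt{\frac{k\lambda}2}+\sqrt{\frac{\pi k}8}+kg\sqrt\delta\le\frac32\sqrt{k\lambda}+kg\sqrt\delta.$$
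Summing over $i$ gives $\sum_i\mathbb EY_i\le k/24+kB\sqrt\delta\le k/12$. Hence $\beta\ge1/12$. $\square$

### B.3 Proof of Lemma 4.3

Let $Q=\lceil e^{10}\rceil$. If $B<Q$, Lemmas 4.1 and 4.2 give $\mathbb E\,\mathrm{Loss}=\Omega(1)$, which is enough. Otherwise put
$$g=\min\{\lfloor B/Q\rfloor,\ \lfloor L/(2\varepsilon)\rfloor\}\ge1,\qquad N=gQ.$$

**Step 1: The distribution.** In the reference dataset $\mathcal D^\star$, the first $N$ claims are $\mathbf 1$ and the rest are $\mathbf 0$. Split $[N]$ into $g$ groups of size $Q$. Form a set $H$ by choosing one member of each group uniformly and independently.

Obtain $\mathcal D_H$ from $\mathcal D^\star$ by setting the claims in $H$ to $\mathbf 0$. The hard distribution is that of $\mathcal D_H$.

**Step 2: An event seen by the other agents.** Let $E_H$ be the event that
$$\sum_{i\in[N]\setminus H}(1-x_i)\le\frac g4\qquad\text{and}\qquad\frac1k\sum_j\hat q_j\le N-\frac{3g}4.$$
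It involves only agents outside $H$. On $\mathcal D_H$ we have $q_j=N-g$ for all $j$. So, by Lemma 4.1, $\mathrm{Loss}\le g/8$ implies $E_H$.

**Step 3: The event is rare on $\mathcal D^\star$.** On $\mathcal D^\star$, feasibility forces $\sum_{i\le N}x_i\le\hat q_j$ for all $j$. Write $d_i=1-x_i$. The event $E_H$ then implies $\sum_{i\le N}d_i\ge3g/4$, and consequently
$$\sum_{i\in H}d_i\ge\frac g2,\qquad\sum_{i\le N}d_i\le2g.$$

The output on $\mathcal D^\star$ is independent of $H$. Fix an output with $\sum_{i\le N}d_i\le2g$. Since $Q^x\le1+Qx$ on $[0,1]$,
$$\mathbb E_H\,Q^{\sum_{i\in H}d_i}\le\prod_{\text{groups}}\Big(1+\sum_{i\in\text{group}}d_i\Big)\le e^{2g}.$$
By Markov's inequality, the probability of $E_H$ on $\mathcal D^\star$, averaged over $H$, is at most $e^{2g}Q^{-g/2}\le e^{-3g}$.

**Step 4: Transfer to $\mathcal D_H$.** Apply (2) for each $H$ and average. The probability of $E_H$ on $\mathcal D_H$ is at most
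$$e^{g\varepsilon}(e^{-3g}+g\delta)\le e^{-2}+B\sqrt\delta<\frac12.$$
Since $\mathrm{Loss}\ge0$, we conclude that $\mathbb E\,\mathrm{Loss}\ge g/16$. $\square$

### B.4 Proof of Theorem 4.4

By scaling utilities, we may assume $\bar u=1$. Take
$$J=\min\{m,\lfloor1/(4\gamma)\rfloor\},\qquad k=\lfloor m/J\rfloor,\qquad B=\lfloor n/(2J)\rfloor.$$
Since $S\ge1$, we have $B\ge\lfloor2S\rfloor\ge S$, so the construction is valid. Moreover $J\ge K/8$, $Jk\ge m/2$ and $JB\ge n/4$.

Draw the claims of different blocks independently. Use the distribution of Lemma 4.2 if $k\ge L$, and that of Lemma 4.3 otherwise. Condition on all other blocks. Lemmas 4.1–4.3 show that each block has expected loss
$$\Omega\big(\min\{B,\ (\sqrt{kL}+L)/\varepsilon\}\big).$$
Losses add over blocks, and $J\sqrt k=\Omega(\sqrt{mK})$. The stated bound thus holds on average over the instances, and hence for one of them. $\square$

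### B.5 Proof of Theorem 4.5

Take $k=\lceil\bar u\rceil$, $J=\lfloor m/k\rfloor$ and $B=\lceil S\rceil$. Then $J\le1/(4\gamma)$ and $B\le2S$. It follows that $2JB\le n$ and $\rho\ge1/2$.

Multiply all utilities by $k\rho/2\le\bar u$. By Lemma 4.1, every allocation satisfies
$$\text{welfare loss}\ \ge\ \frac18\sum_{\text{blocks}}\|\hat{\boldsymbol q}-\boldsymbol q\|_1. \tag{10}$$
Draw the blocks independently from the distribution of Lemma 4.2, and apply that lemma to each block conditionally on the others. Since $Jk\ge m/2$, the lower bound follows. The last sentence of the theorem follows by comparison with Corollary 3.5. $\square$

### B.6 Proof of Proposition 4.6

Use the instances of B.5, which now have $k=1$ and $J=m$. Put $g=\lfloor\sqrt{mL}/\varepsilon\rfloor\le B$. Independently in each block, with equal probability, set all claims to $0$ or set exactly the first $g$ claims to $1$.

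Fix the other blocks. At any prices, the two choices change the dual gradient in one coordinate, by at most $g$. By the chain rule, the Kullback–Leibler divergence between the two sequences of noisy gradients is at most
$$T\cdot\frac{g^2}{2\cdot2TmL/\varepsilon^2}\le\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

The fillers' allocations, and hence $\hat q$, are functions of this sequence. Therefore $\mathbb E|\hat q-q|\ge g/8$. By (10), the expected welfare loss is at least $mg/64$. $\square$

### B.7 Proof of Proposition 4.7

Let $k=\lfloor m/2\rfloor$, $B=\lceil S\rceil\le n/2$ and $\rho=S/B\ge1/2$. Use $2k$ resources, $B$ claimants and $B$ fillers. A claimant has $\mathcal X_i=\{(\boldsymbol c_i,\mathbf 1-\boldsymbol c_i)\}$ with $\boldsymbol c_i\in\{0,1\}^k$. A filler has $\mathcal X_i=\{(\boldsymbol w_i,\mathbf 1-\boldsymbol w_i):\boldsymbol w_i\in[0,1]^k\}$.

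For each of these agents, an allocation $\boldsymbol x$ consumes $\rho\boldsymbol x$ and has utility $\bar u\|\boldsymbol x\|_1/k=\bar u$. All other agents have $\mathcal X_i=\{\mathbf 0\}$.

The choice $\boldsymbol w_i=\mathbf 1-\boldsymbol q/B$ is feasible, and every allocation has total utility $2B\bar u$. At price $\bar u/(\rho k)$ on each of the $2k$ resources, every surplus is zero and the dual value is $2B\bar u$. This price vector is therefore optimal, and the requests are admissible.

Put $\hat{\boldsymbol q}=B\mathbf 1-\sum_i\boldsymbol w_i$, which is DP in the claims. The loads on resources $j$ and $k+j$ are $S\pm\rho(q_j-\hat q_j)$. Hence $\|\boldsymbol v\|_1=\rho\|\hat{\boldsymbol q}-\boldsymbol q\|_1$, and Lemma 4.2 completes the proof. $\square$
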